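\documentclass[aps,onecolumn,floatfix,showpacs]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{\noindent\emph{Proof.}\ }
\newcommand{\epf}{\hfill$\square$\medskip}
\begin{document}

\title{Global minimum of the hierarchical Thouless--Anderson--Palmer free energy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask which magnetizations minimize the hierarchical Thouless--Anderson--Palmer (TAP) free energy of the Sherrington--Kirkpatrick (SK) model when no stability condition is imposed. For every number $K$ of hierarchical levels, every temperature and every field, we prove that the minimum per spin is given by a replica-symmetric variational formula. It is reached to any fixed accuracy in $O(N^2)$ operations. For the ordinary TAP free energy in a nonzero field the formula contains only two numbers, the self-overlap and a discontinuity of the resolvent of the inverse susceptibility. Whenever the minimum lies below the SK value, this discontinuity is positive and the minimizer breaks Plefka's condition. This happens everywhere below the de Almeida--Thouless line and in part of the region above it. With the field $h$ in units of temperature, the boundary is $h\simeq 3^{1/4}(\beta-1)/2$ for $\beta\downarrow1$ and $h\simeq 8\beta^2/27$ for $\beta\to\infty$. In zero field the minimum per spin is attained at zero magnetization for every $K$. This state is unstable and lies below the $K$-step Parisi free energy for all finite $K$ just below the critical temperature, and for all large finite $K$ at any fixed temperature below it.
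\end{abstract}
\pacs{64.60.Cn,75.50.Lk}
\maketitle

\section{Introduction}\label{sec:intro}

In an ordinary mean-field theory one finds the equilibrium state by minimizing a free-energy functional. The functional of Thouless, Anderson, and Palmer \cite{TAP} for the SK model is used differently. Its argument, the vector $M$ of local magnetizations, is expected to obey Plefka's condition \cite{Plefka82}
\begin{equation}\label{eq:plefka}
\frac{\beta^2}{N}\sum_i\chi_{ii}^2\le1 ,
\end{equation}
with the local susceptibility $\chi_{ii}=1-M_i^2$. All other vectors are discarded.

Two ways of keeping them have been proposed. Plefka \cite{Plefka02} corrected the local susceptibility by a parameter that is nonzero where Eq.~\eqref{eq:plefka} fails. Jani\v{s} \cite{Janis} observed that this parameter is a discontinuity $\Delta G(0)$ of a resolvent. He objected that it does not follow from a free energy, and that actual TAP solutions were not known to display it. He used real replicas instead and obtained functionals $F_K$ with $K$ hierarchical levels, where $F_0$ is the TAP free energy. They are meant to be used for all $M$, with no need to sort stable states from unstable ones. Averaged within linear-response theory, $F_K$ gives Parisi's solution with $K$ steps of replica-symmetry breaking (RSB).

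A functional intended for the whole cube $[-1,1]^N$ invites the question of where its minimum is. One might expect a hard answer, since $F_K$ is itself the Hamiltonian of a spin glass with continuous spins $M_i$, and we are asking for its ground state.

Most rigorous results concern restricted or modified functionals. Chen and Panchenko \cite{CP} showed that the minimum of $F_0$ over self-overlaps to the right of the Parisi measure is the true free energy. At a general fixed self-overlap they expressed the minimum by an infinite-dimensional zero-temperature Parisi problem. Gayrard \cite{Gayrard} represented the free energy in part of the high-temperature phase by $F_0$ with an added penalty. Belius \cite{Belius} proved that the unrestricted minimum of $F_0$ bounds the true free energy from below. He expected the bound to be sharp at high temperature and left the evaluation of the minimum for later work. Convexity of $F_0$ can fail even above the critical temperature \cite{GSS}. Chen, Panchenko, and Subag \cite{CPS} constructed a generalized TAP free energy whose minimum is the true free energy. We shall see that it is $F_\infty$. We know of no result on the minimum for $0<K<\infty$.

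Here we determine the minimum for all $K$. No RSB among the vectors $M$ is needed to compute it. The reason is that the center of a tree of low-lying vectors is at least as low as its leaves, and this comparison uses no additional hierarchical level. For $K=0$ the solution is explicit, and its second order parameter is exactly $\Delta G(0)$. This parameter therefore does follow from a free energy, and it is displayed by the lowest TAP solution. We also find exactly when the bound of Ref.~\cite{Belius} is sharp in a nonzero field. It is not sharp on the whole replica-symmetric phase.

Several tools are borrowed. Continuing the order parameter below the self-overlap and inserting it in Guerra's bound \cite{Guerra} is the device of Ref.~\cite{CP}. The picture of ancestor states comes from Ref.~\cite{CPS}, and the use of martingales to bound Parisi functionals from Refs.~\cite{AC,Mourrat}. Our iteration is of Bolthausen's type \cite{Bolthausen}. Sellke \cite{Sellke} used such an iteration to find the root of the Parisi tree.

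Section~\ref{sec:def} defines the functionals. Section~\ref{sec:general} treats an arbitrary number of levels, and Sec.~\ref{sec:tap} the ordinary TAP free energy. Two technical arguments are placed in the appendices.

\section{Hierarchical TAP free energy}\label{sec:def}

Let $J$ be a symmetric $N\times N$ matrix with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$, and let $H(M)=\frac12M\cdot JM$. We measure the field $h\ge0$ in units of temperature, so that it equals $\beta h$ of Ref.~\cite{Janis}. For $M\in[-1,1]^N$ we write $\mu_M$ for the empirical law of the $M_i$ and $Q=Q(M)=N^{-1}\sum_iM_i^2$. Throughout, $z$ is a standard Gaussian variable and $W$ a standard Brownian motion. Limits of random quantities as $N\to\infty$ are in probability.

Let $\mathcal Z_\infty$ be the set of nondecreasing right-continuous functions $\zeta:[0,1]\to[0,1]$ with $\zeta(1)=1$. Let $\mathcal Z_K$ consist of those that take at most $K$ values other than $1$. These sets are compact in $L^1$. Let $u=u_\zeta$ solve
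\begin{equation}\label{eq:pde}
u_t+\frac{\beta^2}{2}\left(u_{xx}+\zeta(t)u_x^2\right)=0,\qquad u(1,x)=\ln2\cosh x ,
\end{equation}
and put $\Lambda_\zeta(t,m)=\inf_x[u_\zeta(t,x)-xm]$. For a law $\mu$ on $[-1,1]$ with second moment $q$ we define
\begin{equation}
T(\mu,\zeta)=\int\Lambda_\zeta(q,m)\,\mu(dm)-\frac{\beta^2}{2}\int_q^1t\zeta(t)\,dt,
\qquad T_K(\mu)=\min_{\zeta\in\mathcal Z_K}T(\mu,\zeta).
\end{equation}
The function $u_\zeta$ is Lipschitz in $t$ and in $\zeta\in L^1$, uniformly in $x$, and each of its $x$-derivatives is bounded uniformly in $\zeta$ \cite{AC}. The function $\Lambda_\zeta(t,\cdot)$ is finite, concave and upper semicontinuous on $[-1,1]$, and hence continuous. It follows that $T$ and $T_K$ are uniformly continuous. The object of this paper is
\begin{equation}\label{eq:Phi}
\Phi_K(M)=\frac{\beta}{N}H(M)+\frac hN\sum_iM_i+T_K(\mu_M).
\end{equation}

This is $-\beta F_K/N$, with $F_K$ from Eq.~(9) of Ref.~\cite{Janis}. To see this, take overlap susceptibilities $1-Q\ge\chi_1\ge\dots\ge\chi_{K+1}=0$ and multiplicities $1=\nu_0\ge\nu_1\ge\dots\ge\nu_K\ge0$. Set $\zeta=\nu_l$ on $[Q+\chi_{l+1},Q+\chi_l)$ and $\zeta=1$ from $Q+\chi_1$ on. By the Cole--Hopf transformation, $u_\zeta(Q,x)$ is the logarithm of the nested Gaussian integral in $F_K$, divided by $\nu_K$, plus $\beta^2(1-Q-\chi_1)/2$. The remaining terms agree because
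\[
\frac{1-Q-\chi_1}{2}-\frac12\int_Q^1t\zeta\,dt
=\frac{(1-Q)^2}{4}-\frac{\chi_1}{2}-\frac14\sum_{l=1}^K(\nu_l-\nu_{l-1})\chi_l(2Q+\chi_l).
\]
The infimum over $x$ eliminates the internal fields. The minimum over $\zeta$ is the maximization of $F_K$ in $\chi_l$ and $\nu_l$ prescribed in Ref.~\cite{Janis}. For $K=\infty$ we obtain the functional of Ref.~\cite{CPS}. For $K=0$,
\begin{equation}
T_0(\mu)=\int s\,d\mu+\frac{\beta^2}{4}(1-q)^2,\qquad
s(m)=-\sum_\pm\frac{1\pm m}{2}\ln\frac{1\pm m}{2}.
\end{equation}

We have added a diagonal to $J$ and replaced $J_{ij}^2$ by $1/N$ in the Onsager term. Both changes alter $\Phi_K$ by $o(1)$ uniformly in $M$. For the second, note that $\sum_{i\ne j}(J_{ij}^2-1/N)v_iv_j$ attains its extremes on $[0,1]^N$ at the $2^N$ vertices. At each vertex it exceeds $\epsilon N$ in absolute value with probability at most $2e^{-c_\epsilon N^2}$. Our statements are insensitive to such changes.

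Because of the sign in Eq.~\eqref{eq:Phi}, \emph{the minimum of the free energy is the maximum of $\Phi_K$}. We shall compare it with the Parisi functional and its $K$-step value,
\begin{equation}
P(\zeta)=u_\zeta(0,h)-\frac{\beta^2}{2}\int_0^1t\zeta(t)\,dt,\qquad
P_K=\min_{\zeta\in\mathcal Z_K,\ 0\le r\le1}P(\zeta1_{[r,1]}).
\end{equation}
Thus $P_0$ is the SK solution, and $P_\infty$ is the limit of $N^{-1}\ln Z$ \cite{Talagrand}.

\section{Replica symmetry of the minimum for any number of levels}\label{sec:general}

\subsection{Variational formula}

Call a Lipschitz function $f:\mathbb R\to[-1,1]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\E f'(z)^2\le\E f(z)^2=:q_f .
\end{equation}
Write $\mu_f$ for the law of $f(z)$ and put
\begin{equation}
\mathcal V_K(f)=\E\left[(h+\beta\sqrt{q_f}\,z)f(z)\right]+T_K(\mu_f).
\end{equation}
This is the value of $\Phi_K$ in a replica-symmetric ansatz, in which $M_i$ is a function of one Gaussian cavity field. Condition \eqref{eq:adm} is the de Almeida--Thouless (AT) condition \cite{AT} for the continuous spins $M_i$. It differs from Eq.~\eqref{eq:plefka}.

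\begin{theorem}\label{th:general}
For all $\beta>0$, $h\ge0$ and $K\in\{0,1,\dots,\infty\}$,
\begin{equation}\label{eq:V}
\lim_{N\to\infty}\ \max_{M\in[-1,1]^N}\Phi_K(M)=V_K:=\sup_{f\ \mathrm{admissible}}\mathcal V_K(f).
\end{equation}
For each $\epsilon>0$, an iteration with an $N$-independent number of multiplications by $J$ produces a vector with $\Phi_K(M)\ge V_K-\epsilon$, with probability tending to one. Moreover, for all $r\in[0,1]$ and $\zeta\in\mathcal Z_K$,
\begin{equation}\label{eq:outer}
\max_{Q(M)\ge r}\Phi_K(M)\le P(\zeta1_{[r,1]})+o(1).
\end{equation}
\end{theorem}

\emph{Lower bound.} Let $f$ be admissible and $q=q_f$. For constant $f$ the constant vector attains $\mathcal V_K(f)$ in the limit, so assume that $f$ is not constant. For standard Gaussians $z,z'$ with correlation $c$, the Hermite expansion of $f$ gives
\[
\psi(c):=q^{-1}\E f(z)f(z')=\sum_{j\ge0}a_j^2c^j,\qquad \sum_ja_j^2=1,\quad \sum_jja_j^2\le1 .
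\]
Hence $1-\psi(c)=(1-c)\sum_{j\ge1}a_j^2(1+\dots+c^{j-1})\le1-c$. Equality at some $c<1$ would force $a_1^2=1$, which is impossible for bounded $f$. Therefore
\begin{equation}\label{eq:psi}
\psi(c)>c\qquad\text{for }-1\le c<1 .
\end{equation}
Start from $M^0_i=\sqrt q$ and $y^1=JM^0$, and iterate
\begin{equation}
M_i^k=f(y_i^k/\sqrt q),\qquad y^{k+1}=JM^k-\frac{\E f'(z)}{\sqrt q}\,M^{k-1}.
\end{equation}
We use the state-evolution theorem \cite{Bolthausen,BMN}. It says that the joint empirical law of $y^1,\dots,y^k$ converges, together with its second moments, to a centered Gaussian law. The limiting covariance of $y^{j+1}$ and $y^{l+1}$ is the limit of $M^j\cdot M^l/N$.

All the variances thus equal $q$. The correlations $c_k$ of $y^k$ and $y^{k+1}$ obey $c_{k+1}=\psi(c_k)$, so $c_k\to1$ by Eq.~\eqref{eq:psi}. Since $\E f'(z)=\E zf(z)$,
\[
\frac{H(M^k)}{N}=\frac{1}{2N}M^k\cdot\Big(y^{k+1}+\frac{\E f'(z)}{\sqrt q}M^{k-1}\Big)
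\longrightarrow c_k\sqrt q\,\E zf(z).
\]
Also $\mu_{M^k}\to\mu_f$. Thus $\Phi_K(M^k)\to\mathcal V_K(f)$ when first $N\to\infty$ and then $k\to\infty$.

\medskip
\emph{Upper bound.} We need two lemmas. Let $S$ be a $[-1,1]$-valued variable on the same probability space as $W$, with law $\mu$ and $\E S^2=q$. Put
\begin{equation}
S_t=\E[S\,|\,W_{t'},\,t'\le t],\qquad R(t)=\int_t^q(\E S_{t'}^2-t')\,dt' .
\end{equation}
One may think of $S_t$ as the magnetization at depth $t$ in a tree of vectors $M$. The first lemma compares the leaves of the tree with their ancestors.

\begin{lemma}\label{lem:ancestor}
If $R\ge-\delta$ on $[0,q]$, then for all $r\le q$ and $\zeta\in\mathcal Z_\infty$,
\begin{align}
\E[(h+\beta W_q)S]+T(\mu,\zeta)-\frac{\beta^2\delta}{2}
&\le\E\left[(h+\beta W_r)S_r+\Lambda_\zeta(r,S_r)\right]-\frac{\beta^2}{2}\int_r^1t\zeta\,dt\label{eq:anc1}\\
&\le P(\zeta1_{[r,1]}).\label{eq:anc2}
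\end{align}
\end{lemma}

\pf Let $Y_r$ be a bounded function of the path of $W$ up to time $r$. For $t\ge r$ let $dY_t=\beta^2\zeta S_t\,dt+\beta\,dW_t$. By Eq.~\eqref{eq:pde} the drift of $u(t,Y_t)$ is $\beta^2\zeta(S_tu_x-u_x^2/2)\le\beta^2\zeta S_t^2/2$. We also have $u(q,Y_q)\ge\Lambda_\zeta(q,S)+SY_q$ and $\E SS_t=\E S_t^2$. Together these give
\[
\E[u(r,Y_r)-Y_rS_r]\ge\E\left[\Lambda_\zeta(q,S)+\beta S(W_q-W_r)\right]+\frac{\beta^2}{2}\int_r^q\zeta\,\E S_t^2\,dt .
\]
The infimum of the left side over $Y_r$ is $\E\Lambda_\zeta(r,S_r)$. On $[r,q]$ the function $\zeta$ is a mixture of indicators of intervals $[t,q]$, with total weight at most one. Hence $\int_r^q\zeta(\E S_t^2-t)\,dt\ge-\delta$, which proves Eq.~\eqref{eq:anc1}.

For Eq.~\eqref{eq:anc2} use $xm+\Lambda_\zeta(r,m)\le u_\zeta(r,x)$ and
\begin{equation}\label{eq:cut}
P(\zeta1_{[r,1]})=\E u_\zeta(r,h+\beta W_r)-\frac{\beta^2}{2}\int_r^1t\zeta\,dt .
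\end{equation}
\epf

The second lemma says that the largest energy at a given law of the magnetizations is bounded by that of a tree with an admissible root. It is proved in Appendix~\ref{app:tree}.

\begin{lemma}\label{lem:tree}
Let $\mu$ have finite support $A\subset[-1,1]$ with $|A|\ge2$. Let $\mu_N\to\mu$ be empirical laws of vectors in $A^N$. For every $\delta>0$ there is a variable $S$ of law $\mu$ with $R\ge-\delta$ on $[0,q]$ and
\begin{equation}
\limsup_{N\to\infty}\frac1N\,\E\max_{\mu_M=\mu_N}H(M)\le\E[W_qS]+\delta .
\end{equation}
Furthermore, there is an admissible $f$ such that $r=q_f\le q$ and $S_r=f(W_r/\sqrt r)$. For $r=0$ this means $f=S_0=0$.
\end{lemma}

Fix a grid $A$ of mesh $\epsilon$ in $[-1,1]$. Round the coordinates of $M$ to $A$, and then change $O(\epsilon N)$ of them so that each point of $A$ has frequency at least $\epsilon/|A|$. The event $\|J\|\le3$ has probability tending to one. On it, these operations change $\Phi_K$ and $Q$ by amounts that vanish with $\epsilon$, uniformly in $M$ and $N$.

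Only polynomially many empirical laws remain. By Gaussian concentration we may replace the maximum of $H/N$ for each law by its mean. Choose the best law for each $N$, pass to a convergent subsequence, and apply Lemma~\ref{lem:tree}. With $r=q_f$, Eq.~\eqref{eq:anc1} becomes
\[
\E[(h+\beta W_q)S]+T(\mu,\zeta)\le\E\left[(h+\beta\sqrt{q_f}\,z)f(z)\right]+T(\mu_f,\zeta)+\frac{\beta^2\delta}{2}.
\]
The same $\zeta$ stands on both sides, so we may minimize over $\mathcal Z_K$ although this set is not convex. Letting $\delta\to0$ and then $\epsilon\to0$ gives the upper bound in Eq.~\eqref{eq:V}.

To obtain Eq.~\eqref{eq:outer} we use Eq.~\eqref{eq:anc2} instead, with $r$ lowered by the rounding error in $Q$. This completes the proof of Theorem~\ref{th:general}.

\subsection{Zero field}

At $M=0$ the local susceptibility of the hierarchical theory is $\chi_{ii}=u_{xx}(0,0)$, evaluated at the optimal $\zeta$. The basic stability condition of Ref.~\cite{Janis} is Eq.~\eqref{eq:plefka} with this susceptibility.

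\begin{theorem}\label{th:zero}
Let $h=0$. For all $\beta$ and $K$,
\begin{equation}\label{eq:zero}
V_K=\Phi_K(0)=\min_{\zeta\in\mathcal Z_K}P(\zeta).
\end{equation}
There are $\beta_0>1$ and, for every $\beta>1$, a number $K_0(\beta)$ with the following property. Let $K$ be finite, and suppose that either $1<\beta<\beta_0$, or $\beta>1$ and $K\ge K_0(\beta)$. Then every minimizer in Eq.~\eqref{eq:zero} has $\beta u_{xx}(0,0)>1$, and $V_K>P_K$.
\end{theorem}

The case of large $K$ uses Lopatto's theorem \cite{LopattoFRSB} that, for $h=0$ and $\beta>1$, zero is an accumulation point of the support of the Parisi measure. Both $V_K$ and $P_K$ are Lipschitz in $h$, so the inequality $V_K>P_K$ persists in sufficiently small fields.

\medskip
\pf Since $u_\zeta$ is even and convex in $x$, we have $\Lambda_\zeta(0,0)=u_\zeta(0,0)$. Equation \eqref{eq:zero} now follows from Eq.~\eqref{eq:outer} with $r=0$.

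For a minimizer $\zeta$ let $dX_t=\beta^2\zeta u_x\,dt+\beta\,dW_t$, $X_0=0$, and $\Gamma(t)=\E u_x(t,X_t)^2$. Then $\Gamma(0)=0$ and $\Gamma'=\beta^2\E u_{xx}^2$. The first variation of $P$ is $\frac{\beta^2}{2}\int(\Gamma(t)-t)\,\delta\zeta(t)\,dt$ \cite{AC,JT}. We first show that $\Gamma'(0)>1$. This is clear if $\zeta\equiv1$.

Otherwise let $[0,a)$ be the maximal interval on which $\zeta$ equals $\nu=\zeta(0)<1$. Moving the jump at $a$ to the left shows that $\Gamma(a)\ge a$. Thus $a<1$, and the jump can be moved to the right as well. We can also raise $\nu$. These variations stay in $\mathcal Z_K$, so
\begin{equation}\label{eq:plateau}
\Gamma(a)=a,\qquad\int_0^a(\Gamma(t)-t)\,dt\ge0 .
\end{equation}
Suppose that $\Gamma'$ is strictly convex on $[0,a]$ and $\Gamma'(0)\le1$. Then $\Gamma'-1$, whose integral over $[0,a]$ vanishes, is first negative and then positive. This gives $\Gamma(t)<t$ on $(0,a)$ and contradicts Eq.~\eqref{eq:plateau}. Arguments of this shape are used to exclude gaps in the Parisi measure \cite{LopattoFRSB}. It therefore suffices to prove that on $(0,a)$
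\begin{equation}\label{eq:third}
\Gamma'''=\beta^6\,\E\left[u_{xxxx}^2-12\nu u_{xx}u_{xxx}^2+6\nu^2u_{xx}^4\right]>0 ,
\end{equation}
where the identity follows from It\^o's formula.

Consider any sequence of minimizers $\zeta\not\equiv1$ with either $\beta\downarrow1$ and $K$ arbitrary, or $\beta>1$ fixed and $K\to\infty$. Then $P(\zeta)$ tends to $P_\infty$ at the limiting temperature. In the first case this holds because $P(\zeta)\le P(1)$ and the constant $1$ is optimal at $\beta=1$. In the second it holds because step functions are dense. The Parisi minimizer $\zeta_*$ is unique \cite{AC}, so $\zeta\to\zeta_*$. The $x$-derivatives of $u$ and the function $\Gamma$ then converge uniformly to those of $\zeta_*$.

It follows that $a\to0$. In the first case the limit of $\Gamma$ has derivative $\E\cosh^{-4}X_t<1$ for $t>0$, so it has no positive fixed point. In the second case $\zeta_*$ is not constant on any interval $(0,\epsilon)$.

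Since $u_{xxx}(0,0)=0$, we conclude that $\Gamma'''\ge\beta^6[\partial_x^4u_{\zeta_*}(0,0)]^2-o(1)$ uniformly on $(0,a)$. This fourth derivative does not vanish (see also Lemma~4.4 of Ref.~\cite{Pei}). Indeed, the odd function $y=-u_{xxx}$ solves
\[
y_t+\frac{\beta^2}{2}\left(y_{xx}+2\zeta u_xy_x+6\zeta u_{xx}y\right)=0
\]
and is positive for $t=1$, $x>0$. The maximum principle and Hopf's lemma give $y_x(0,0)>0$. Thus Eq.~\eqref{eq:third} holds eventually along every such sequence, which yields $\beta_0$ and $K_0(\beta)$.

It remains to prove $V_K>P_K$. We have $\zeta(0)>0$, since otherwise $\Gamma''=\beta^4\E u_{xxx}^2\ge0$ on $(0,a)$, and $\Gamma'(0)>1$ would contradict $\Gamma(a)=a$. By Eq.~\eqref{eq:cut}, for small $r>0$,
\[
\frac{d}{dr}P(\zeta1_{[r,1]})=\frac{\beta^2\zeta(0)}{2}\left[r-\E u_x(r,\beta W_r)^2\right]
=\frac{\beta^2\zeta(0)}{2}\,r\left[1-\Gamma'(0)+o(1)\right]<0 .
\]
Hence $P_K<P(\zeta)=V_K$.\epf

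\section{Minimum of the ordinary TAP free energy}\label{sec:tap}

\subsection{Stationarity equations}

From now on $K=0$ and $h>0$. The SK equation $q=\E\tanh^2(h+\beta\sqrt qz)$ then has a unique solution $q_s$ \cite{TalagrandBook}. For $\lambda\ge0$ let
\begin{equation}
\ell_\lambda(x)=\max_{|m|\le1}\left[xm+s(m)-\frac\lambda2m^2\right].
\end{equation}
The maximizer $m_\lambda(x)$ is the unique solution of $m=\tanh(x-\lambda m)$. Define
\begin{equation}\label{eq:U}
U(q)=\min_{\lambda\ge0}\left\{\E\ell_\lambda(h+\beta\sqrt qz)+\frac{\lambda q}{2}+\frac{\beta^2}{4}(1-q)^2\right\},
\qquad 0<q\le q_s .
\end{equation}
We abbreviate $m=m_\lambda(h+\beta\sqrt qz)$ and $v=1-m^2$, with $\lambda=\lambda(q)$ the minimizer in Eq.~\eqref{eq:U}. The derivative of $m_\lambda$ at this point is $m'=v/(1+\lambda v)$.

\begin{theorem}\label{th:tap}
For all $\beta,h>0$ we have $V_0=\max_{0<q\le q_s}U(q)$. The endpoint $q_s$ has $\lambda=0$ and $U(q_s)=P_0$. Any other maximizer has $\Delta:=\lambda/\beta^2>0$ and satisfies
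\begin{equation}\label{eq:stat}
q=\E m^2,\qquad 1=\beta^2\,\E\frac{v^2}{1+\beta^2\Delta v},\qquad \E m'=1-q-\Delta .
\end{equation}
If $\beta^2\E\cosh^{-4}(h+\beta\sqrt{q_s}z)>1$, that is, below the AT line, then $V_0>P_0$.
\end{theorem}

The second relation in Eq.~\eqref{eq:stat} is the equation for a nonzero $\Delta G(0)$ in Appendix~A of Ref.~\cite{Janis}. Mean-field equations with such an anomalous reaction term go back to Sommers \cite{Sommers}. We call $(\beta,h)$ \emph{anomalous} if $V_0>P_0$.

\medskip
\pf The $\lambda$-derivative of the expression in Eq.~\eqref{eq:U} is $(q-\E m_\lambda^2)/2$. The function $\E m_\lambda^2$ has negative derivative in $\lambda$ and tends to zero at infinity. At $\lambda=0$ it exceeds $q$ for $q<q_s$ and equals $q$ for $q=q_s$. So $\lambda(q)$ is the unique root of $\E m^2=q$. It is smooth, vanishes only at $q_s$, and diverges as $q\to0$. Gaussian integration by parts gives
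\begin{equation}\label{eq:Uprime}
U'(q)=\frac12\left[\beta^2\E m'+\lambda-\beta^2(1-q)\right]
=\frac\lambda2\left[1-\beta^2\E\frac{v^2}{1+\lambda v}\right].
\end{equation}
Thus $U$ increases near zero and attains its maximum.

At an interior maximizer Eq.~\eqref{eq:stat} holds, and since $\lambda>0$,
\begin{equation}\label{eq:between}
\beta^2\E m'^2<1<\beta^2\E v^2 .
\end{equation}
If $q_s$ is a maximizer, then $\beta^2\E m'^2=\beta^2\E v^2\le1$ there, for otherwise $U'<0$ just to its left. This shows that $\max U>P_0$ below the AT line. In both cases $f(z)=m$ is admissible and $\mathcal V_0(f)=U(q)$. Hence $V_0\ge\max U$.

Conversely, let $f$ be admissible. If $0<q_f\le q_s$, then $\mathcal V_0(f)\le U(q_f)$ by the definition of $\ell_\lambda$. The function $f=0$ is beaten by a small positive constant. If $q_f>q_s$, the iterates of Sec.~\ref{sec:general} have $Q>q_s$. Equation \eqref{eq:outer} with $r=q_s$ then gives $\mathcal V_0(f)\le P_0$.\epf

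\subsection{Uniqueness and stability of the minimizer}

The slope of $s$ is infinite at $\pm1$. A maximizer of $\Phi_0$ therefore lies inside the cube and is an exact solution of the TAP equations. Up to a term of rank one, the Hessian of $-N\Phi_0$ is the inverse susceptibility
\begin{equation}\label{eq:hess}
(\chi^{-1})_{ij}=-\beta J_{ij}+\delta_{ij}\left[\frac{1}{1-M_i^2}+\beta^2(1-Q)\right].
\end{equation}

\begin{theorem}\label{th:state}
Let $(\beta,h)$ be anomalous and $\epsilon>0$. There is $\delta>0$ such that, with probability tending to one, the following holds. For every $M\in(-1,1)^N$ with $\Phi_0(M)\ge V_0-\delta$ there is a maximizer $q<q_s$ of $U$ with these properties.
\begin{enumerate}
\item[(a)] The law $\mu_M$ is within L\'evy distance $\epsilon$ of the law of $m$, and $M$ breaks condition \eqref{eq:plefka}.
\item[(b)] Every $M'$ with $\Phi_0(M')\ge V_0-\delta$ and $|Q(M')-Q(M)|\le\delta$ satisfies $|M'-M|^2\le\epsilon N$.
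\item[(c)] The empirical eigenvalue distribution of the matrix \eqref{eq:hess} is within L\'evy distance $\epsilon$ of a law $\varrho$ determined by $q$. The support of $\varrho$ lies in $[c,\infty)$ for some $c>0$, and
\begin{equation}\label{eq:moments}
\int\frac{\varrho(dx)}{x}=1-q-\Delta,\qquad
\int\frac{\varrho(dx)}{x^2}=\frac{\E m'^2}{1-\beta^2\E m'^2}.
\end{equation}
\end{enumerate}
\end{theorem}

The fluctuation-dissipation theorem would give $1-q$ for the first integral. The lowest TAP solution thus has exactly the discontinuity of the resolvent discussed in Refs.~\cite{Plefka02,Janis}.

\medskip
\pf Let $\omega$ be a law on $[-1,1]^2$ with both second moments equal to $q\in(0,q_s]$ and with mixed moment $cq$. Put $f(z)=m$, and let $\omega_c$ be the law of $(f(z),f(z'))$ for Gaussians with correlation $c$. Let $d_2$ be the quadratic Wasserstein distance. We claim that all pairs $(M,M')$ whose joint empirical law is within $\theta$ of $\omega$ satisfy
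\begin{equation}\label{eq:pair}
\Phi_0(M)+\Phi_0(M')\le2U(q)-\tfrac12d_2(\omega,\omega_c)^2+o(1),
\end{equation}
where $N\to\infty$ and then $\theta\to0$.

Round the coordinates to multiples of $1/N$. The $2\times2$ overlap matrix $\mathsf Q$ of a pair then takes polynomially many values. By concentration it suffices to bound the expected maximum at fixed $\mathsf Q$.

Compare $H(M)+H(M')$ with $y\cdot M+y'\cdot M'$, where the $(y_i,y_i')$ are independent centered Gaussian vectors with covariance $\mathsf Q$. Take two pairs, and let $\mathsf R$ be their matrix of mutual overlaps. The increments of the two processes have variances $N(\|\mathsf Q\|^2-\|\mathsf R\|^2)$ and $2N(\|\mathsf Q\|^2-\mathrm{Tr}\,\mathsf Q\mathsf R)$, in the Frobenius norm. The second exceeds the first by $N\|\mathsf Q-\mathsf R\|^2$. By the Sudakov--Fernique inequality we may replace the first process by the second.

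Now $s''\le-1$, so with $x_i=h+\beta y_i$,
\[
x_iM_i+s(M_i)\le\ell_\lambda(x_i)+\frac\lambda2M_i^2-\frac12\left[M_i-m_\lambda(x_i)\right]^2 ,
\]
and likewise for $M'$. Summing over $i$ and using the law of large numbers proves Eq.~\eqref{eq:pair}.

The right side of Eq.~\eqref{eq:pair} can reach $2V_0$ only if $q$ maximizes $U$ and $\omega=\omega_c$. Then $f$ is admissible, and the mixed moment gives $c=\psi(c)$. By Eq.~\eqref{eq:psi}, $c=1$.

Two ranges of $Q$ remain. Vectors with $Q$ near zero are not near-maximizers, because $\Phi_0(0)<V_0$. Neither are vectors with $Q$ near or above $q_s$, by Eq.~\eqref{eq:outer} and $P_0<V_0$.

Thus every law with equal second moments, other than the law of $(m,m)$ at a maximizer $q$, has a neighborhood on which $\Phi_0(M)+\Phi_0(M')$ stays below $2V_0$ by a constant. Compactness of the space of laws gives (b) and, with $M'=M$, the first part of (a). The second part follows from Eq.~\eqref{eq:between}. Part (c) is proved in Appendix~\ref{app:resolvent}.\epf

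\subsection{Asymptotic boundary near the critical point and at low temperature}

\begin{theorem}\label{th:boundary}
No point with $\beta\le1$ is anomalous. Let
\begin{equation}
h_*(\beta)=\frac{3^{1/4}}{2}(\beta-1)\quad\text{for }\beta\downarrow1,
\qquad h_*(\beta)=\frac{8}{27}\beta^2\quad\text{for }\beta\to\infty .
\end{equation}
Fix $\epsilon>0$. For $\beta$ close enough to the respective limit, $(\beta,h)$ is anomalous if $0<h\le(1-\epsilon)h_*$, and is not anomalous if $h\ge(1+\epsilon)h_*$.
\end{theorem}

In the same limits the AT line is $h\simeq(2/\sqrt3)(\beta-1)^{3/2}$ and $h\simeq\beta\sqrt{2\ln\beta}$ \cite{AT}. At both ends the anomalous region therefore extends far into the replica-symmetric phase.

\medskip
\pf The first assertion follows from Eq.~\eqref{eq:between}.

Let $\tau=\beta-1\downarrow0$. At an interior maximizer, Eq.~\eqref{eq:stat} gives $1+\lambda\le\beta^2(1-q)$. So $q$, $\lambda$ and $1-\E m'$ are $O(\tau)$. Bessel's inequality $q\ge(\E m)^2+\beta^2q(\E m')^2$ then yields $(\E m)^2=O(q\tau)$. At fixed $q$ and $\lambda$, the mean $\E m$ vanishes at $h=0$ and increases with $h$, with slope bounded below on $[0,1]$. Consequently
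\begin{equation}\label{eq:apriori}
h^2=O(q\tau)=O(\tau^2).
\end{equation}

We may therefore set $h=\kappa\tau$ with $\kappa$ bounded. Let $q=p\tau$, with $p$ in a compact subset of $(0,\infty)$. For $\lambda=O(\tau)$, Taylor expansion gives
\[
q^{-1}\E m_\lambda^2=1+\frac{h^2}{q}+2\tau-2q-2\lambda+O(\tau^2).
\]
Thus $q_s=p_s\tau+O(\tau^2)$, where $p_s\ge1$ solves $p_s(p_s-1)=\kappa^2/2$. The two factors in Eq.~\eqref{eq:Uprime} are
\begin{equation}\label{eq:factors}
\lambda=\tau\Big(1-p+\frac{\kappa^2}{2p}\Big)+O(\tau^2),\qquad
1-\beta^2\E\frac{v^2}{1+\lambda v}=\tau\Big(p-1+\frac{\kappa^2}{2p}\Big)+O(\tau^2).
\end{equation}
Integrating, we obtain
\begin{equation}
U(q)-P_0=\tau^3\left[g_\kappa(p)-g_\kappa(p_s)\right]+O(\tau^4),\qquad
g_\kappa(p)=-\frac{\kappa^4}{8p}-\frac{(p-1)^3}{6}.
\end{equation}
Note that $p_s$ maximizes $g_\kappa$ on $[1,\infty)$. With $p_\pm=(3\pm\sqrt3)/4$ we have the identity
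\begin{equation}\label{eq:square}
g_\kappa(p)=-\frac1{48}-\frac{(p-p_-)^2(p-p_+)^2}{6p}+\frac{3/16-\kappa^4}{8p}.
\end{equation}

If $\kappa^4$ stays below $3/16$ by a fixed amount, then
\[
g_\kappa(p_-)-g_\kappa(p_s)\ge\tfrac18\left(\tfrac3{16}-\kappa^4\right)\left(p_-^{-1}-1\right)>0,
\]
and the point is anomalous for small $\tau$. If $\kappa^4$ stays above $3/16$ by a fixed amount, consider an interior maximizer. It has $p$ bounded below by Eq.~\eqref{eq:apriori}, and $p\le1$ because the second factor in Eq.~\eqref{eq:factors} vanishes. But then
\[
g_\kappa(p)-g_\kappa(p_s)\le g_\kappa(p)-g_\kappa(p_+)\le-\tfrac18\left(\kappa^4-\tfrac3{16}\right)\left(1-p_+^{-1}\right)<0,
\]
which is a contradiction for small $\tau$.

Now let $\beta\to\infty$ and write $h=\kappa\beta^2$. We have $h\le P_0\le h+\beta+\ln2$. For $0\le a\le1$,
\[
\tfrac14(1-a^2)^2\le\tfrac8{27}(1-a),
\]
with equality at $a=1/3$. The constant $f=1/3$ gives $V_0\ge h+\frac23(\frac8{27}-\kappa)\beta^2$. This exceeds $P_0$ for large $\beta$ when $\kappa$ stays below $8/27$.

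When $\kappa$ stays above $8/27$, we use
\[
U(q)\le h\sqrt q+\beta+\ln2+\frac{\beta^2}{4}(1-q)^2
\le h+\beta+\ln2-\left(\kappa-\tfrac8{27}\right)\beta^2(1-\sqrt q).
\]
An interior maximizer thus has $1-q=O(1/\beta)$, and by Eq.~\eqref{eq:stat} $\lambda\le\beta^2(1-q)=O(\beta)$. Outside an event of probability $e^{-c\beta^2}$ we have $h+\beta\sqrt qz\ge h/2$, and hence $v\le4e^{2\lambda-h}$. So $\beta^2\E v^2\to0$, which contradicts Eq.~\eqref{eq:between}.\epf

\section{Summary and conclusions}

We have computed the unrestricted minimum of the hierarchical TAP free energy for every number of levels. It is given by the replica-symmetric formula \eqref{eq:V} at every temperature and field, and a simple iteration approaches it. In this sense the expectation of Ref.~\cite{Janis} is correct: averaging the minimum of $F_K$ over the couplings requires no further hierarchy. The minimum is not in general the $K$-step Parisi free energy, however. Under the conditions of Theorem~\ref{th:zero} it lies strictly lower, and it is attained at a state that is still unstable.

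For the ordinary TAP free energy the difference is carried by the parameter $\Delta G(0)$. Theorem~\ref{th:tap} also decides, for $h>0$, when the bound of Ref.~\cite{Belius} is sharp. At an anomalous point $V_0>P_0\ge P_\infty$, so it is not. At any other point the AT condition holds. Lopatto \cite{LopattoAT} proved that this condition implies $P_0=P_\infty$, so the bound is sharp there. By Theorem~\ref{th:boundary}, a restriction on the magnetizations is needed even in a region where the SK solution is exact.

We have not proved that the boundary of the anomalous region is a single curve at intermediate temperatures. Nor have we proved the instability in Theorem~\ref{th:zero} for small $K\ge1$ far below the critical temperature.

\begin{appendix}

\section{Largest energy at a given law of the magnetizations}\label{app:tree}

We prove Lemma~\ref{lem:tree}. Fix $B>0$. For $\phi\in\mathbb R^A$ and a probability measure $\pi$ on $[0,q]$, put $\gamma(t)=B\pi([0,t])$ and let
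\[
w_t+\tfrac12\left(w_{xx}+\gamma w_x^2\right)=0,\qquad
w(q,x)=\frac1B\ln\sum_{a\in A}e^{B[ax+\phi(a)]}.
\]
We use Guerra's bound for spins in $A$ with constrained self-overlap \cite{Guerra,Panchenko}; see also Sec.~2.2 of Ref.~\cite{CP}. For a sum over vectors in $A^N$ with $Q(M)=q_N\to q$, it states that
\[
\frac{1}{BN}\,\E\ln\sum_Me^{B[H(M)+\sum_i\phi(M_i)]}\le w(0,0)-\frac12\int_0^qt\gamma\,dt+o(1).
\]
The expected maximum of a centered process is nonnegative, so
\begin{equation}\label{eq:guerra}
0\le\limsup_{N\to\infty}\frac1N\,\E\max_{\mu_M=\mu_N}H(M)\le
\mathcal E(\pi,\phi):=w(0,0)-\int\phi\,d\mu-\frac12\int_0^qt\gamma\,dt .
\end{equation}

The functional $\mathcal E$ is continuous and is unchanged when a constant is added to $\phi$. It is at least $\max\phi-\int\phi\,d\mu-B/4$. Since $\mu$ charges every point of $A$, a minimizer $(\pi,\phi)$ exists. For this minimizer let $dX_t=\gamma w_x\,dt+dW_t$ with $X_0=0$. Given $W$, draw $S\in A$ with probabilities proportional to $e^{B[aX_q+\phi(a)]}$. Then $S_t=w_x(t,X_t)$ and $dS_t=w_{xx}\,dW_t$ for $t\le q$.

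Linearizing the equation for $w$ and applying It\^o's formula gives the usual first variation \cite{AC,JT},
\[
\delta\mathcal E=\E\,\delta\phi(S)-\int\delta\phi\,d\mu+\frac B2\int R\,d(\delta\pi).
\]
Hence $S$ has law $\mu$, and $\pi$ is supported on the minimizers of $R$.

It\^o's formula also gives $w(0,0)=\E w(q,X_q)-\frac12\int_0^q\gamma\,\E S_t^2\,dt$. Furthermore,
\[
\E w(q,X_q)\le\E[SX_q+\phi(S)]+\frac{\ln|A|}{B},\qquad
\E[SX_q]=\E[SW_q]+\int_0^q\gamma\,\E S_t^2\,dt .
\]
Combining these relations with Eq.~\eqref{eq:guerra}, we find
\[
0\le\mathcal E\le\E[SW_q]+\frac B2\min R+\frac{\ln|A|}{B}.
\]
Here $\min R\le R(q)=0$ and $\E[SW_q]\le1$. For large $B$ we obtain both $\mathcal E\le\E[SW_q]+\delta$ and $R\ge-\delta$.

Finally, let $r$ be the smallest point of the support of $\pi$. It minimizes the twice continuously differentiable function $R$. The variable $S$ is not determined by $W$, so $R'(q)=q-\E S_q^2>0$, and therefore $r<q$.

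If $r=0$, then $R'(0)=-S_0^2\ge0$, so $S_0=0$. If $r>0$, then $R'(r)=0$ and $R''(r)\ge0$. Since $X_r=W_r$, these conditions read
\[
\E w_x(r,W_r)^2=r,\qquad \E w_{xx}(r,W_r)^2\le1 .
\]
They say that $f(z)=w_x(r,\sqrt r\,z)$ is admissible with $q_f=r$.\epf

\section{Resolvent at the minimum}\label{app:resolvent}

We prove Theorem~\ref{th:state}(c). Let $D$ be a deterministic diagonal matrix whose entries have an empirical law converging to that of a variable $d$. Pastur's theorem \cite{Pastur} says that the eigenvalue distribution of $D-\beta J$ converges to a law $\varrho$. For $\mathrm{Im}\,\xi>0$, its transform $g(\xi)=\int(x-\xi)^{-1}\varrho(dx)$ is the unique solution with positive imaginary part of
\begin{equation}\label{eq:pastur}
g=\E\,\frac{1}{d-\xi-\beta^2g}.
\end{equation}

Our diagonal depends on $J$, so we need this convergence uniformly. The average of a bounded Lipschitz function over the eigenvalues deviates from its mean by $\epsilon$ with probability at most $2e^{-c_\epsilon N^2}$, uniformly in $D$ \cite{GZ}. The approximation by $\varrho$ therefore holds simultaneously for the $e^{O(N)}$ diagonal matrices with entries in any fixed finite set. By part (a), the diagonal in Eq.~\eqref{eq:hess} differs from such a matrix by one of small norm plus one of small relative rank. Hence Eq.~\eqref{eq:pastur} applies with $d=1/v+\beta^2(1-q)$.

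Put $b_0=\beta^2(1-q)-\lambda$, so that $d-b_0=1/m'\ge1$. For real $b\le b_0$ define
\[
g_b=\E(d-b)^{-1},\qquad \xi_b=b-\beta^2g_b .
\]
This pair solves Eq.~\eqref{eq:pastur}. By Eq.~\eqref{eq:stat}, $g_{b_0}=1-q-\Delta$ and $\xi_{b_0}=0$. By Eq.~\eqref{eq:between},
\[
\beta^2\E(d-b)^{-2}\le\beta^2\E m'^2<1 .
\]
So $\xi_b$ increases with $b$ and covers $(-\infty,0]$.

Near each $\xi_b$ the implicit function theorem provides an analytic solution of Eq.~\eqref{eq:pastur}. It is real on the real axis, and its derivative is
\[
g'(\xi_b)=\frac{\E(d-b)^{-2}}{1-\beta^2\E(d-b)^{-2}}>0 .
\]
This solution has positive imaginary part just above the axis, so it is the transform of $\varrho$. Consequently $\varrho$ has no mass in a neighborhood of $(-\infty,0]$. The values $g(0)$ and $g'(0)$ are the two integrals in Eq.~\eqref{eq:moments}.\epf

\end{appendix}

\end{document}
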